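# A Shortest-Path APTAS for the Variable-Sized Bin Packing Problem With Color Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Variable-Sized Bin Packing Problem with Color Constraints (VBPCC), colored items must be packed into bins of several available sizes, with at most $p$ colors per bin, minimizing the total size of the bins used. Xavier and Miyazawa proved that this problem has an asymptotic polynomial time approximation scheme when the number of colors is bounded by a constant $C$. We give a short, self-contained proof of their theorem through a simpler algorithm. It sorts the items, cuts them into a constant number of queues and computes one shortest path. It uses no rounded instance, no enumeration of bin configurations, no linear program and no separate phase for small items.

## 1 Introduction

An instance $I=(L,s,c,w,p)$ of the VBPCC problem has a list $L$ of $n$ items, bin sizes $0<w_1<\dots<w_k=1$, and a positive integer $p$. Each item $e$ has a size $s_e\in[0,1]$ and a color $c_e\in\{1,\dots,C\}$. All sizes are rational, and bins of every size are in unlimited supply. For a set $B$ of items, write $s(B)=\sum_{e\in B}s_e$. We call $B$ *feasible* if $s(B)\le 1$ and $B$ has at most $p$ colors. Its cost $w(B)$ is then the least $w_i$ with $w_i\ge s(B)$.

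A *packing* $\mathcal P$ is a partition of $L$ into feasible sets, called bins, and its cost $w(\mathcal P)$ is the sum of their costs. The least cost of a packing is $\mathrm{OPT}(I)$. Note that $s(L)\le \mathrm{OPT}(I)$.

The number $C$ is a constant throughout, while the bin sizes and their number $k$ are part of the input. An *asymptotic polynomial time approximation scheme* (APTAS) finds, for each fixed $\varepsilon>0$ and in polynomial time, a packing of cost at most $(1+O(\varepsilon))\mathrm{OPT}(I)+K$, where $K$ is a constant.

Dawande, Kalagnanam and Sethuraman [3] introduced the problem and proposed a scheme for it. Xavier and Miyazawa [9] found gaps in that scheme and gave an APTAS for constant $C$. For bins of a single size and constant $C$, Shachnai and Tamir [8] gave a dual approximation scheme, which may overfill bins, and Epstein, Imreh and Levin [4] gave an asymptotic scheme that is also polynomial in $1/\varepsilon$. For the related bin packing problem with scenarios, Borges et al. [1] avoid linear programming: they replace small items by artificial big ones, round, enumerate configurations, and then undo both transformations.

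In this paper we reprove the theorem of [9], with $K=\lceil C/p\rceil$. We split the items into a constant number of queues and consider only packings in which each successive bin is filled from the fronts of the queues. The cheapest such packing is a shortest path (Lemma 3.1). One greedy rule, the same for big and small items, shows that it is nearly optimal (Lemma 3.2).

The ingredients have earlier sources. Letting a group of items take the places of slightly earlier items in sorted order is the idea behind the linear rounding of Fernandez de la Vega and Lueker [5], applied color by color in [9]. Refilling the space of small items greedily, at a loss of one item per color and bin, is also done in [9]. Giving up bins smaller than $\varepsilon$ comes from [3]. The shortest path is the line balancing method of Held, Karp and Shareshian [7] and of Gutjahr and Nemhauser [6]. Christodoulou and Kovács [2] fix an order within each size class, instead of rounding, for scheduling on related machines, though they treat tiny jobs separately. What we add is the observation that suitable queues let one exact computation handle big items, small items, colors and bin sizes together.

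## 2 The Algorithm of Xavier and Miyazawa

We outline the algorithm of [9] to show which steps become unnecessary. Nothing in this section is used in the proof.

That algorithm first discards the bin sizes below $\varepsilon$. It groups the items of size at least $\varepsilon^2$ color by color, packs the first group of each color separately, and rounds the sizes. It then lists all bin configurations of the rounded items, each labeled with a set of colors reserved for small items, and enumerates all packings made of these configurations. For every such packing it restores the original items, solves a linear program to divide the free space among the colors, converts the solution into an assignment of small items, and packs the excess by First-Fit. The analysis follows an optimal packing through these stages.

The labels and the linear program are needed because the big items are placed before the small ones. The whole family of packings must be kept for the same reason: the cheapest packing of the big items may leave space that the small items cannot use.

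Our algorithm chooses the entire content of a bin at once, so it can check size and colors directly. Shifting items, discarding small bins and repacking the excess occur only inside the proof of Lemma 3.2. As a by-product, the exponent of $n$ in the running time is $O(C/\varepsilon^3)$, whereas the exponent in the bound of [9] is exponential in $C$ and $1/\varepsilon^2$.

## 3 An APTAS for the VBPCC Problem

Fix a rational $\varepsilon$ with $0<\varepsilon\le 1/(3C)$. The first subsection describes the algorithm, and the second bounds the cost of its output.

### 3.1 Finding a Cheapest Ordered Packing

Let $d=\lfloor\varepsilon\, s(L)\rfloor$ and $M=\lceil 1/\varepsilon^3\rceil$. Sort the items of each color in non-increasing order of size. From the front of each sorted list cut off $M$ *groups* of $d+1$ consecutive items; if the list runs out, the last groups are short or empty. The rest of the list is its *tail*. An item $e$ of a tail is preceded by $M(d+1)$ items that are at least as large, so

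$$
s_e\le \frac{s(L)}{M(d+1)}\le\varepsilon^2. \tag{1}
$$

The groups and the tails are the *queues*. There are $r=C(M+1)$ of them. A set of items is *initial* if it consists of a prefix, possibly empty, of each queue. A packing is *ordered* if its bins can be numbered $B_1,B_2,\dots$ so that every union $B_1\cup\dots\cup B_i$ is initial. The algorithm, which we call $\mathrm{A_{SP}}$, is given in Figure 1.

> **ALGORITHM** $\mathrm{A_{SP}}(I)$
>
> *Input:* An instance $I=(L,s,c,w,p)$.
>
> *Output:* A packing of $L$.
>
> 1. Sort the items of each color and cut them into $M$ groups and a tail.
> 2. Form the digraph whose vertices are the initial sets, with an arc from $X$ to $Y$ of length $w(Y\setminus X)$ whenever $X\subsetneq Y$ and $Y\setminus X$ is feasible.
> 3. Find a shortest path from $\emptyset$ to $L$, and return the sets $Y\setminus X$ given by its arcs.

Figure 1: The approximation scheme.

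**Lemma 3.1** *Algorithm $\mathrm{A_{SP}}$ returns an ordered packing of minimum cost. Its running time is at most $(n+1)^{2r}$ times a polynomial in the input length.*

*Proof.* Each path from $\emptyset$ to $L$ gives an ordered packing whose cost is the length of the path, and each ordered packing arises in this way. A path exists because single items are feasible. An initial set is determined by $r$ prefix lengths, so there are at most $(n+1)^r$ vertices. Each pair of vertices is tested in polynomial time. The digraph is acyclic, so a shortest path is found with one pass over its arcs. □

### 3.2 Packing Big and Small Items with One Rule

We now use an optimal packing to tell each bin how much to take from each queue.

**Lemma 3.2** *There is an ordered packing of cost at most* $\dfrac{(1+C\varepsilon)^2}{1-\varepsilon}\,\mathrm{OPT}(I)+\lceil C/p\rceil$.

*Proof.* Put $d$ dummy items of size 1 at the front of the sorted list of each color, and give them that color. The dummies belong to no queue. Extend an optimal packing of $L$ by one bin for each dummy. The resulting bins $O_1,\dots,O_m$ have total cost

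$$
W=\mathrm{OPT}(I)+Cd\le(1+C\varepsilon)\,\mathrm{OPT}(I). \tag{2}
$$

Number them so that $w(O_i)\ge\varepsilon$ exactly when $i\le h$, and let $U=O_{h+1}\cup\dots\cup O_m$. Then $h\varepsilon\le W$, and every item of $U$ is smaller than $\varepsilon$.

For a group $Q$, let $Q^*$ consist of the items that stand $d$ positions before those of $Q$ in the extended list of its color. Thus $|Q^*|=|Q|$. Since $Q$ occupies at most $d+1$ consecutive positions,

$$
\text{every item of } Q^* \text{ is at least as large as every item of the group } Q. \tag{3}
$$

For a tail $Q$, let $Q^*=Q$. The sets $Q^*$ are pairwise disjoint, because all groups of a color move the same distance away from its tail.

*The rule.* For $i=1,\dots,h$ in turn, form a bin $B_i$ as follows. From each queue $Q$ with $O_i\cap Q^*\ne\emptyset$, take the longest prefix of its remaining items whose total size is at most $s(O_i\cap Q^*)$.

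Every color of $B_i$ occurs in $O_i$, and $s(B_i)\le s(O_i)$ by disjointness. Hence $B_i$ is feasible and $w(B_i)\le w(O_i)$. As $O_{h+1},\dots,O_m$ cost at least $s(U)$ in total, the bins $B_1,\dots,B_h$ cost at most $W-s(U)$.

*The remaining items.* Let $R$ be the set of items still in the queues. Consider a queue $Q$ with $R\cap Q\ne\emptyset$, so that $Q$ never ran out.

- If $Q$ is a group, then by (3) each $B_i$ took at least $|O_i\cap Q^*|$ of its items. Therefore $|R\cap Q|\le|U\cap Q^*|$. By (3) again, the items of $R\cap Q$ are smaller than $\varepsilon$, and $s(R\cap Q)\le s(U\cap Q^*)$.
- If $Q$ is a tail, then by (1) each $B_i$ took from it a total size of at least $s(O_i\cap Q^*)-\varepsilon^2$. Therefore $s(R\cap Q)\le s(U\cap Q^*)+h\varepsilon^2$.

So all items of $R$ are smaller than $\varepsilon$. Summing over the queues, of which $C$ are tails, gives

$$
s(R)\le s(U)+Ch\varepsilon^2\le s(U)+C\varepsilon W .
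$$

To pack $R$, divide the colors into $\lceil C/p\rceil$ sets of at most $p$ colors. For each set, concatenate what remains of its queues and pack this list in order into new bins, closing a bin when the next item would bring its content above 1. These bins are feasible and cost at most 1 each. All but the last bin of each set hold more than $1-\varepsilon$.

Every bin was filled from the fronts of the queues. Hence, after dropping empty bins, we have an ordered packing of $L$. Its cost is at most

$$
W-s(U)+\frac{s(U)+C\varepsilon W}{1-\varepsilon}+\lceil C/p\rceil
\;\le\;\frac{1+C\varepsilon}{1-\varepsilon}\,W+\lceil C/p\rceil ,
$$

where we used $W-s(U)\ge0$. The lemma follows from (2). □

**Theorem 3.3** *Fix $C$ and a rational $\varepsilon$ with $0<\varepsilon\le 1/(3C)$. For every instance $I$ of the VBPCC problem with at most $C$ colors, algorithm $\mathrm{A_{SP}}$ returns in polynomial time a packing $\mathcal P$ with*

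$$
w(\mathcal P)\le(1+5C\varepsilon)\,\mathrm{OPT}(I)+\lceil C/p\rceil .
$$

*In particular, the VBPCC problem with a constant number of colors has an APTAS.*

*Proof.* Since $r$ is a constant, Lemma 3.1 shows that the running time is polynomial and that $\mathcal P$ costs no more than the packing of Lemma 3.2. With $x=C\varepsilon\le1/3$, the factor in that lemma is at most $(1+x)^2/(1-x)\le1+5x$. □
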